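# THE LIMITS OF THE IMBEDDING METHOD FOR ANALYTIC PROBLEMS WITH STATE INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:**

Russak's second order conditions for problems with the state constraints

$$\psi^\alpha(t,x)\le 0\qquad \alpha=1,\dots,m$$

come from differentiating the cost along smooth families of admissible arcs. We determine how far this method extends to higher orders. Let the data be analytic, and let a normal extremal with continuous control satisfy Russak's rank condition and the strengthened Legendre condition. If it is not a weak local minimum, we show that the cost decreases at a finite order along a family of class $C^{1,\gamma}$ for some $\gamma>0$. If it is a strict weak local minimum, the cost grows at a finite order.

Examples with polynomial data show that the first statement is sharp in two respects. No exponent $\gamma$ serves for all problems, and the $C^2$ families used by Russak can fail at every order. If the rank condition is lost at a single instant, even continuous families can fail. The main tool is a uniform bound on the number of junctions, valid under the same hypotheses for any number of constraints.

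**Table of Contents**

1. Introduction
2. A Basic Problem
3. Normality and the Main Theorems
4. An Imbedding Lemma
5. Proof of Theorem 3.1
6. Proof of Theorem 3.2
7. Proof of Theorem 3.3
8. The Auxiliary Theorem on Junctions

## 1. Introduction

Consider the problem of minimizing a functional $I_0$ among the arcs which satisfy

$$\dot x=f(t,x,u),\qquad \psi^\alpha(t,x)\le0\qquad \alpha=1,\dots,m,$$

together with end conditions and isoperimetric conditions. Russak [1], building on [2] and on Hestenes [3], assumes that the matrix $(\psi^\alpha_xf_u)$ has rank $m$. He imbeds a normal solution in families of admissible arcs which are twice differentiable in their parameter, and obtains the nonnegativity of a second variation.

When that variation is degenerate, one would like to differentiate further. This raises the question whether an arc which is not a minimum must reveal the fact along some family, and how smooth the family can be. We answer it for analytic data and normal extremals with continuous control which satisfy the strengthened Legendre condition.

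* Under the rank condition the method is complete. A decrease of finite order always occurs along a family of class $C^{1,\gamma}$, with $\gamma>0$ depending on the problem (Theorem 3.1).
* For each $\gamma>0$ there is a scalar problem satisfying all these hypotheses in which no $C^{1,\gamma}$ family shows the decrease. So the imbedding lemma of [1] cannot yield a complete test, whatever the order of differentiation (Theorem 3.2).
* If the rank condition fails at one instant, an arc which is not a weak local minimum can form by itself a connected component of its sublevel set (Theorem 3.3).

The later second order theory characterizes quadratic growth. See Bonnans and Hermant [4], who assume finitely many junctions, and Christof and Wachsmuth [5] for an abstract setting. It does not decide the degenerate cases. For unconstrained analytic functionals, the reduction of such cases to finite dimensions is classical; see Simon [6]. Colombo, Spolaor and Velichkov [7] obtained Łojasiewicz inequalities for particular obstacle energies.

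With state constraints, the difficulty is that the number of junctions might be unbounded near the given arc. Robbins [8] showed that it can be infinite for a third order constraint. Albrecht and Berg [9] proved that it is finite for an individual geodesic around one analytic obstacle, and Dontchev and Kolmanovsky [10] studied piecewise analyticity in linear-quadratic problems. Theorem 3.4 gives a bound which is uniform on compact sets and allows several constraints. We know of no earlier bound of this generality.

The use of Noetherian rings to bound switchings follows Sussmann [11]. The energy in Section 8 is a one-dimensional form of that of Weiss [12]. Lipschitz continuity of the multipliers goes back to Hager [13], and the stability theory behind Section 4 to Dontchev and Hager [14], among others.

## 2. A Basic Problem

An arc is a triple

$$a:\qquad x(t)\in\mathbb R^N,\qquad u(t)\in\mathbb R^K,\qquad b\in\mathbb R^r,\qquad t^0\le t\le t^1,$$

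with $x$ continuous and $u$ piecewise continuous. It is *admissible* if

$$\dot x=f(t,x,u),\tag{1a}$$
$$\psi^\alpha(t,x)\le0\qquad\alpha=1,\dots,m,\tag{1b}$$
$$I_j(a)\le0\quad\text{or}\quad I_j(a)=0\qquad\text{for finitely many } j\ge1,\tag{1c}$$
$$x(t^s)=X^s(b)\qquad s=0,1.\tag{1d}$$

Here

$$I_j(a)=g_j(b)+\int_{t^0}^{t^1}L_j(t,x,u)\,dt,$$

and $I_0$ is to be minimized. This is the basic problem of [1]. We write $\phi^\alpha=\psi^\alpha_t+\psi^\alpha_xf$ and

$$\|a\|_\infty=\sup|x|+\operatorname{ess\,sup}|u|+|b|,\qquad \|a\|_2=\sup|x|+\|u\|_{L^2}+|b|.$$

Weak local minima and all topological terms refer to $\|\cdot\|_\infty$. The letters $c,C$ denote positive constants which may change from line to line.

Fix an admissible arc $a_0$. A *family* is a continuous map $\pi\mapsto a(\pi)$ from an interval $[0,\bar\pi]$ into the admissible arcs, with $a(0)=a_0$. It is *descending* if $I_0(a(\pi))<I_0(a_0)$ for $0<\pi\le\bar\pi$. It is of *class $C^{1,\gamma}$* if it has a derivative which is Hölder continuous with exponent $\gamma$. The families used in Sections 4 and 6 of [1] are of class $C^{1,1}$.

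We use three facts about globally subanalytic sets, called subanalytic below [15], [16].

**(S1)** The class contains the semialgebraic sets and the graphs of analytic functions restricted to compact boxes. It is closed under Boolean operations, products and projections, and hence under definitions with quantifiers.

**(S2)** If $D_*$ lies in the closure of a subanalytic set, there is a curve $D(\pi)$, analytic near $\pi=0$, with $D(0)=D_*$ and with $D(\pi)$ in the set for $\pi>0$.

**(S3)** If $F,G$ are continuous subanalytic functions on a compact set, and $G=0$ wherever $F=0$, then $|F|\ge c|G|^\kappa$ for some $c,\kappa>0$.

## 3. Normality and the Main Theorems

Let $S^\alpha=\{t:\psi^\alpha(t,x_0(t))=0\}$. Let $\Phi(a)\in\mathbb R^\Omega$ consist of the differences $x(t^s)-X^s(b)$ and of those $I_j$, $j\ge1$, which vanish at $a_0$.

A *variation* is a triple $(\delta x,\delta u,\delta b)$ satisfying the linearization of (1a). Let $\mathcal V$ be the space of variations such that, for each $\alpha$, $\delta\psi^\alpha=0$ on a neighborhood of $S^\alpha$. The arc $a_0$ is *normal* if

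$$\Phi'(a_0)\,\mathcal V=\mathbb R^\Omega.\tag{2}$$

Normality in the sense of [1] implies (2), and our examples are normal in that sense too.

The arc $a_0$ is an *extremal* if there are $\lambda\in\mathbb R^\Omega$ and nonnegative measures $M_\alpha$ carried by $S^\alpha$ such that

$$I_0+\lambda\cdot\Phi+\sum_\alpha\int\psi^\alpha(t,x(t))\,dM_\alpha\tag{3}$$

has zero first variation at $a_0$. Put $\mu_\alpha(t)=M_\alpha((t,t^1])$. An integration by parts turns (3) into a Bolza functional with the Hamiltonian

$$H=p\cdot f-L_0-\sum_j\lambda_jL_j-\sum_\alpha\mu_\alpha\phi^\alpha .$$

With $p$ its adjoint function, $H_u=0$ almost everywhere along $a_0$.

We call $a_0$ *regular* if the following hold.

**(R1)** The control $u_0$ is continuous, and all data are real analytic near the graph of $a_0$.

**(R2)** The arc $a_0$ is a normal extremal.

**(R3)** The matrix $H_{uu}$ is uniformly negative definite along $a_0$ (the strengthened Legendre condition).

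**(R4)** The matrix $(\phi^\alpha_u)$ has rank $m$ along $a_0$ (the rank condition).

Analyticity and (R3) are additional to the hypotheses of [1]. Neither strict complementarity nor any structure of the sets $S^\alpha$ is assumed.

**Theorem 3.1.** *Let $a_0$ be regular.*

*(i) If $a_0$ is not a weak local minimum, there are $\gamma,c>0$, an integer $k\ge1$ and a family of class $C^{1,\gamma}$ such that*

$$I_0(a(\pi))=I_0(a_0)-c\pi^k+O(\pi^{k+1}).$$

*(ii) If $a_0$ is a strict weak local minimum, there are $c,\kappa>0$ such that*

$$I_0(a)\ge I_0(a_0)+c\|a-a_0\|_2^\kappa$$

*for all admissible $a$ with $\|a-a_0\|_\infty$ small.*

**Theorem 3.2.** *For each $\gamma\in(0,1]$ there is a problem with polynomial data and $N=K=m=1$ which has a regular arc $a_0$ with the following properties. It is not a weak local minimum, and no family of class $C^{1,\gamma}$ is descending.*

In particular, whenever $I_0(a(\pi))-I_0(a_0)$ has a leading term at $\pi=0$ along such a family, that term is positive.

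**Theorem 3.3.** *There is a problem with polynomial data, $N=4$ and $K=m=1$, and an arc $a_0$ which satisfies (R1)–(R3), and satisfies (R4) for every $t>t^0$, with the following properties. It is not a weak local minimum, and $\{a_0\}$ is a connected component of the set of admissible arcs with $I_0\le I_0(a_0)$.*

*There is also such an example with $N=5$ and $K=m=2$ in which each constraint by itself satisfies (R4) for all $t$, and one control direction strictly decreases both $\phi^1$ and $\phi^2$.*

The proof of Theorem 3.1 uses the following result, whose proof is deferred to Section 8. A *junction* of a curve is a point of its open interval of definition at which it is not analytic.

**Theorem 3.4.** *Let $Z_0,\dots,Z_m$ be analytic vector fields and $h^1,\dots,h^m$ analytic functions on an open set $O$. Suppose that $Z_\beta h^\alpha=0$ for $1\le\alpha,\beta\le m$, and that the $m\times m$ matrix $A^{\alpha\beta}=Z_\beta Z_0h^\alpha$ is symmetric and positive definite. Consider Lipschitz curves $w$ which, for some bounded measurable $\ell$, satisfy almost everywhere*

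$$\dot w=Z_0(w)-\sum_{\beta=1}^m\ell^\beta Z_\beta(w),\qquad h^\alpha(w)\ge0,\quad \ell^\alpha\ge0,\quad \ell^\alpha h^\alpha(w)=0.\tag{4}$$

*For each compact $\mathcal K\subset O$ and each $T>0$ there is an $n$ such that every such curve in $\mathcal K$, on an interval of length at most $T$, has at most $n$ junctions.*

## 4. An Imbedding Lemma

**Lemma 4.1.** *Let $a_0$ be regular. There are a compact subanalytic set $\mathcal D$ and a Lipschitz map $D\mapsto a(D)$ from $\mathcal D$ into the admissible arcs with continuous controls, such that:*

*(a) The functions $I_0(a(D))$ and $\Phi(a(D))$ extend analytically to a neighborhood of $\mathcal D$, and $\|a(D)-a_0\|_\infty$ is subanalytic.*

*(b) To each admissible arc $a$ sufficiently near $a_0$ there corresponds a point $D\in\mathcal D$ with*

$$I_0(a)\ge I_0(a(D))+c\|a-a(D)\|_2^2,\tag{5}$$

*and $a(D)\to a_0$ as $a\to a_0$.*

**Proof.** *Step 1. New variables.* By (R4) we may complete $\phi_u$ to a continuous nonsingular square matrix along $a_0$. Approximate the added rows by a polynomial matrix $Q(t)$. Then

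$$v=(\hat v,\,Q(t)u),\qquad \hat v=-\phi(t,x,u),$$

is an analytic change of control near the graph of $a_0$, with inverse $u=U(t,x,v)$.

Since $\phi_u=\psi_xf_u$, the matrix $\psi_x$ has rank $m$. So $\hat z=-\psi(t^0,x(t^0))$ can be completed to analytic coordinates $z$ for $(x(t^0),b)$. The solutions of (1a) near $a_0$ thus correspond to the pairs $e=(z,v)$ uniformly near a pair $e_0=(z_0,v_0)$, and

$$y(t):=-\psi(t,x(t))=\hat z+\int_{t^0}^t\hat v\,ds .$$

Condition (1b) becomes $e\in\mathcal C$, where $\mathcal C=\{y\ge0\}$ is a closed convex cone in the Hilbert space $E=\mathbb R^{N+r}\times L^2$. For $\mathcal L=I_0+\lambda\cdot\Phi$, the stationarity of (3) reads

$$\mathcal L'(e_0)\,\delta e=\int\delta y\cdot dM.\tag{6}$$

Adjoin to $x$ the vector $y$ and the running integrals of the $L_j$. This gives an analytic system $\dot{\mathbf x}=\mathbf f(t,\mathbf x,v)$ whose initial value is analytic in $z$. For an analytic function $G$ of $(z,\mathbf x(t^1))$, let $\mathbf p$ be the adjoint function and put $\mathcal H=\mathbf p\cdot\mathbf f$. The usual formulas are

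$$G'=\vartheta\cdot\delta z-\int\mathcal H_v\,\delta v\,dt,\tag{7a}$$

$$G''=q(\delta z,\delta\mathbf x(t^1))-\int\big[\mathcal H_{\mathbf{xx}}(\delta\mathbf x,\delta\mathbf x)+2\mathcal H_{\mathbf xv}(\delta\mathbf x,\delta v)+\mathcal H_{vv}(\delta v,\delta v)\big]dt.\tag{7b}$$

The vector $\vartheta$ and the quadratic form $q$ depend continuously on the end values.

For $G=\mathcal L$ at $e_0$, the function $\mathcal H$ is $H-\mu\cdot\hat v$ expressed in the new variables. Because $H_u=0$, we get $\mathcal H_{vv}=U_v^TH_{uu}U_v$, which is uniformly negative definite. The other terms of (7b) define a compact form on $E$.

Let $\Pi$ be the orthogonal projection which retains $z$ and finitely many Legendre coefficients of $v$. If enough coefficients are retained and $\rho$ is large, then

$$\mathcal L''(e_0)(\delta e,\delta e)+\rho|\Pi\,\delta e|^2\ge4c\|\delta e\|_E^2 .$$

For $\zeta=(\xi,\nu)$ near $\zeta_0=(\xi_0,0)$, where $\xi_0=\Pi e_0$, put

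$$G_\zeta(e)=\mathcal L(e)+\nu\cdot\Phi(e)+\tfrac\rho2|\Pi e-\xi|^2 .$$

We adjoin the running Legendre coefficients to $\mathbf x$ as well. This changes $\mathcal H$ only by terms linear in $v$.

*Step 2. A convex problem.* Choose a polynomial $v_*(t)$ within $\epsilon/2$ of $v_0$. Let $\mathbf T$ be the second order Taylor polynomial of $\mathbf f$ in $v$ at $v_*(t)$. Replace $\mathbf f$ by

$$\mathbf T+\chi(|v-v_*(t)|/\epsilon)\,(\mathbf f-\mathbf T),$$

where $\chi$ is smooth, equals $1$ on $[0,1]$ and vanishes beyond $2$. Nothing changes where $|v-v_0|\le\epsilon/2$, and components affine in $v$ do not change at all.

The new $\mathbf f$ is smooth and is defined for all $v$. Its derivatives of order $i\le2$ in $v$, and their $\mathbf x$-derivatives, are $O((1+|v|)^{2-i})$. Moreover, for all $v$, $\mathbf f_{vv}(t,\mathbf x,v)$ differs from $\mathbf f_{vv}(t,\mathbf x,v_0(t))$ by $O(\epsilon)$. So $G_\zeta$ is now defined and $C^1$ on a ball of $E$ about $e_0$, and (7b) holds along line segments.

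Let $e\to e_0$ in $E$ and $\zeta\to\zeta_0$. Then $\mathbf x$ and $\mathbf p$ converge uniformly, $\mathbf f_{\mathbf x}$ and $\mathbf f_{\mathbf{xx}}$ converge in $L^1$, and $\mathbf f_v$ and $\mathbf f_{\mathbf xv}$ converge in $L^2$. Hence the form (7b) changes in norm by $O(\epsilon)+o(1)$.

Fix $\epsilon$ small. There is then a closed ball $B$ about $e_0$ on which $G_\zeta''\ge2c\|\cdot\|_E^2$ for all $\zeta$ near $\zeta_0$. We may also assume that $\mathcal H_{vv}$ is bounded and uniformly negative definite for all $v$. Thus $G_\zeta$ has a unique minimizer $e(\zeta)$ on $\mathcal C\cap B$, and

$$G_\zeta(e)\ge G_\zeta(e(\zeta))+c\|e-e(\zeta)\|_E^2\qquad e\in\mathcal C\cap B.\tag{8}$$

By (8), $e(\zeta)$ is continuous in $\zeta$. By (6), $e(\zeta_0)=e_0$. So $e(\zeta)$ is interior to $B$ for $\zeta$ near $\zeta_0$.

*Step 3. Regularity of the minimizers.* At $e(\zeta)$, the functional (7a) is nonnegative on $\mathcal C$ and vanishes when $\delta e=e(\zeta)$. It therefore has the form $\int\delta y\cdot dM$, with nonnegative measures $M_\alpha$, now depending on $\zeta$, carried by $\{y^\alpha=0\}$. Their masses are components of $\vartheta$ and so are uniformly bounded. With $\mu(t)=M((t,t^1])$ we obtain

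$$\mathcal H_v+(\mu,0)=0 .$$

By strong concavity this equation defines a smooth function $v=V(t,\mathbf x,\mathbf p,\mu)$. Let $\hat V$ denote its first $m$ components. The matrix $A=\hat V_\mu$ is a principal block of $(-\mathcal H_{vv})^{-1}$, so it is symmetric and uniformly positive definite. It follows that $v$ is uniformly bounded and of bounded variation, and that $\mathbf x,\mathbf p$ are uniformly Lipschitz.

Suppose $\mu_\alpha$ jumps at an interior point. The jump is negative and $y^\alpha=0$ there, so the jump of $\dot y^\alpha$ is nonnegative. Hence $\Delta\mu\cdot\Delta\dot y\le0$. But $\dot y=\hat V$ gives $\Delta\mu\cdot\Delta\dot y\ge c|\Delta\mu|^2$. Thus $\mu$ and $\dot y$ are continuous on $(t^0,t^1)$, and $\dot y^\alpha=0$ wherever $y^\alpha=0$ in that interval.

The chain rule gives $d\dot y=B_0\,dt-A\,dM$, with $B_0$ uniformly bounded. The derivative measure of a continuous function of bounded variation vanishes on each of its level sets. (For both facts see [17], Theorem 3.96 and Proposition 3.92.) Let $\ell^*$ and $t^*$ be the densities of $dM$ and $dt$ with respect to $dt+\sum dM_\alpha$. We conclude that

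$$\ell^*\cdot(B_0t^*-A\ell^*)=0,$$

whence $|\ell^*|\le Ct^*$. So $\mu$ and $v$ are Lipschitz on $(t^0,t^1)$, uniformly in $\zeta$. We extend them continuously to the end points.

Convergence in $L^2$ now implies $v\to v_0$ uniformly as $\zeta\to\zeta_0$. The curve $w=(t,\mathbf x,\mathbf p,\mu)$ therefore converges uniformly to the curve $w_0$ belonging to $\zeta_0$. For $\zeta$ near $\zeta_0$, the modification made in Step 2 is thus inactive along $e(\zeta)$, and $V$ is analytic near $w_0$. The curve $w$ satisfies (4) with

$$Z_0=(1,\mathbf f,-\mathcal H_{\mathbf x},0)\big|_{v=V},\qquad Z_\alpha=\partial/\partial\mu_\alpha,\qquad h=y.$$

This system does not depend on $\zeta$, and it satisfies the hypotheses of Theorem 3.4.

*Step 4. The constraints (1c) and (1d).* Put $d(\xi,\nu)=G_\zeta(e(\zeta))$. The difference $d(\xi,\nu')-d(\xi,\nu)$ lies between $(\nu'-\nu)\cdot\Phi(e(\xi,\nu'))$ and $(\nu'-\nu)\cdot\Phi(e(\xi,\nu))$. Hence $d_\nu=\Phi(e(\zeta))$.

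Since $\Phi(e_0)=0$, we have $d(\xi_0,\nu)\le d(\xi_0,0)$, with equality only if $e_0$ minimizes $G_{(\xi_0,\nu)}$. Small displacements of $e_0$ of either sign along an element of $\mathcal V$ remain in $\mathcal C$. Equality therefore implies that $\mathcal L'(e_0)+\nu\cdot\Phi'(e_0)$ vanishes on $\mathcal V$. By (6) and (2) this forces $\nu=0$. So $\nu=0$ is the only maximizer of $d(\xi_0,\cdot)$ on a small closed ball.

Let $e$ represent an admissible arc near $a_0$, and put $\xi=\Pi e$ and $\eta=\Phi(e)$. Let $\nu$ maximize $d(\xi,\nu)-\nu\cdot\eta$ on that ball. By continuity, $\nu\to0$ as $e\to e_0$. So $\nu$ is an interior point, and $\Phi(e(\zeta))=\eta$.

The inequalities in (1c) which are strict at $a_0$ remain strict. Hence $e(\zeta)$ represents an admissible arc. In (8) the terms containing $\Phi$ cancel, and $\Pi e=\xi$. Therefore

$$I_0(e)\ge I_0(e(\zeta))+c\|e-e(\zeta)\|_E^2 .$$

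By Gronwall's inequality, the last norm dominates a multiple of the $\|\cdot\|_2$ distance between the two arcs.

*Step 5. Finitely many parameters.* Let $\mathcal K$ be a small neighborhood of the curve $w_0$ which is a finite union of closed boxes. By Theorem 3.4, the curves $w$ of Step 3 have a bounded number of junctions.

Between junctions, $y$ and $\ell=A^{-1}(Z_0^2h-\ddot y)$ are analytic. So for each $\alpha$ one of $y^\alpha$ and $\ell^\alpha$ vanishes identically there. Let $S$ be the set of indices with $y^\alpha\equiv0$. The equations $\ddot y^\alpha=0$ for $\alpha\in S$ and $\ell^\alpha=0$ for $\alpha\notin S$ determine $\ell$ as an analytic function of $w$. Thus $w$ follows one of $2^m$ analytic vector fields $Z_S$.

For some $\tau_0>0$, the flows of these fields are analytic near $[0,\tau_0]\times\mathcal K$. Each $w$ consists of a fixed number $n$ of pieces of these flows, with durations in $[0,\tau_0]$.

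For each sequence $S_1,\dots,S_n$, consider all data $D=(z,w_1,\tau_1,\dots,w_n,\tau_n)$ with $z$ in a small closed ball about $z_0$, with $0\le\tau_i\le\tau_0$, and with these properties:

* the pieces of $Z_{S_i}$ starting at $w_i$ and lasting for time $\tau_i$ lie in $\mathcal K$ and join to a curve over $[t^0,t^1]$;
* the initial value of $\mathbf x$ is the one prescribed by $z$;
* the resulting arc $a(D)$, with control $u=U(t,x,V)$, is admissible.

By (S1) these data form a compact subanalytic set. Let $\mathcal D$ be the disjoint union of these finitely many sets. The map $D\mapsto a(D)$ is Lipschitz by Gronwall's inequality, and $I_0$ and $\Phi$ are analytic in $D$. Since $a_0$ is itself one of the arcs $a(D)$, (S1) shows that $\|a(D)-a_0\|_\infty$ is subanalytic. This proves (a), and Steps 3 and 4 give (b). ∎

## 5. Proof of Theorem 3.1

Suppose that $a_0$ is not a weak local minimum. By Lemma 4.1 and compactness, some $D_*$ with $a(D_*)=a_0$ lies in the closure of

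$$\{D\in\mathcal D: I_0(a(D))<I_0(a_0)\}.$$

Take the analytic curve $D(\pi)$ given by (S2), and let $e(\pi)$ represent $a(D(\pi))$. Then $e(\pi)$ is Lipschitz in the uniform norm, $\Phi(e(\pi))$ is analytic, and

$$I_0(e(\pi))=I_0(a_0)-c\pi^k+O(\pi^{k+1})\tag{9}$$

for some $c>0$ and $k\ge1$.

It remains to smooth this family. Let $\varrho$ be a smooth probability density supported in $[0,1]$, and put

$$e^\circ(\pi)=\int e(\pi+s\pi^{k+1})\,\varrho(s)\,ds .$$

By convexity, $e^\circ(\pi)\in\mathcal C$. This curve is Lipschitz and differs from $e(\pi)$ by $O(\pi^{k+1})$. It is smooth for $\pi>0$, and differentiation of the kernel shows that its second derivative is $O(\pi^{-2k-2})$.

By (2), choose $\delta_1e,\dots,\delta_\Omega e\in\mathcal V$ whose images under $\Phi'(e_0)$ form a basis. The implicit function theorem solves

$$\Phi\Big(e^\circ(\pi)+\sum_\omega\beta_\omega\,\delta_\omega e\Big)=\Phi(e(\pi))$$

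for $\beta$ as a smooth function of $e^\circ(\pi)$ and $\Phi(e(\pi))$, with $\beta=O(\pi^{k+1})$. The correction leaves $y^\alpha$ unchanged near $S^\alpha$, and $y^\alpha$ is bounded away from zero elsewhere. For small $\pi$ we thus obtain admissible arcs $\bar a(\pi)$ which satisfy (9), with $\|\bar a'\|_\infty\le C$ and $\|\bar a''\|_\infty\le C\pi^{-2k-2}$.

Now put $a(\pi)=\bar a(\pi^2)$. Then

$$\|a'(\pi)\|_\infty\le C\pi,\qquad \|a''(\pi)\|_\infty\le C\pi^{-4k-2}.$$

Let $\gamma=1/(4k+3)$. To estimate $a'(\pi+\Delta)-a'(\pi)$, use the first bound when $\pi\le\Delta^\gamma$ and the second otherwise. Both give $C\Delta^\gamma$. This proves (i), with $2k$ in place of $k$.

Next let $a_0$ be a strict weak local minimum. For small $\epsilon$, apply (S3) on $\{D:\|a(D)-a_0\|_\infty\le\epsilon\}$. This gives, with some $\kappa\ge2$,

$$I_0(a(D))-I_0(a_0)\ge c\|a(D)-a_0\|_\infty^\kappa .$$

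Adding (5) and using the triangle inequality proves (ii). ∎

When $m=0$, all the pieces in Step 5 follow the same analytic field, so the family $a(D(\pi))$ is itself analytic. The loss of smoothness in the next section is therefore caused by the state constraint.

## 6. Proof of Theorem 3.2

Fix an integer $q\ge3+3/\gamma$. On $[0,1]$ consider

$$\dot x=u,\qquad x\ge0,\qquad x(0)=b_1,\qquad x(1)=b_2,$$

$$I_0=\int_0^1\big(\tfrac12u^2+x\big)\,dt-\beta b_1+\tfrac16\beta^3-\beta^q,\qquad \beta=b_3^2.\tag{10}$$

Let $a_0$ be the zero arc. It is an extremal with $\lambda=0$ and $dM=dt$. Variations of $b_1$ and $b_2$ alone show that it is normal. Since $H_{uu}=\phi_u=-1$, it is regular.

For $0\le\beta\le1$ put $u_\beta(t)=-(\beta-t)_+$. An integration by parts gives, for every admissible arc with $\beta\le1$,

$$I_0=\tfrac12\|u-u_\beta\|_{L^2}^2+\int_\beta^1x\,dt-\beta^q.\tag{11}$$

The arcs $x=\frac12(\beta-t)_+^2$ have cost $-\beta^q$ and tend to $a_0$ as $\beta\to0$. So $a_0$ is not a weak local minimum.

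Suppose that $a(\pi)$ is a descending family of class $C^{1,\gamma}$. After shortening its interval, we get from (11)

$$\beta(\pi)>0,\qquad \|u(\pi)-u_{\beta(\pi)}\|_{L^2}\le\sqrt2\,\beta(\pi)^{q/2}\qquad \pi>0.\tag{12}$$

For small $s>0$, let $\pi(s)$ be the first parameter at which $\beta=s$. It is strictly increasing in $s$ and tends to $0$ with $s$.

Take three points $s_1,\ s_2=s_1+\Delta,\ s_3=s_1+2\Delta$ in $[\sigma,2\sigma]$, and put $\pi_i=\pi(s_i)$. Write $\pi_2=\theta\pi_1+(1-\theta)\pi_3$. By the Hölder condition,

$$|u(\pi_2)-\theta u(\pi_1)-(1-\theta)u(\pi_3)|\le C(\pi_3-\pi_1)^{1+\gamma}.$$

On $[s_1,s_3]$ the functions $u_{s_1}$ and $u_{s_3}$ are affine, while $u_{s_2}$ has a corner at the midpoint. By scaling, the $L^2(s_1,s_3)$ distance from $u_{s_2}$ to the affine functions is $c_0\Delta^{3/2}$, with an absolute constant $c_0>0$. Together with (12) this gives

$$c_0\Delta^{3/2}\le C(\pi_3-\pi_1)^{1+\gamma}\Delta^{1/2}+2\sqrt2\,(2\sigma)^{q/2}.\tag{13}$$

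Since $q>3$, for small $\sigma$ we may choose $\Delta=\sigma/(2n)$, with $n$ an integer, between $C_1\sigma^{q/3}$ and $2C_1\sigma^{q/3}$. Fix $C_1$ so large that the last term of (13) is at most half the left side. Then $\pi_3-\pi_1\ge c\Delta^{1/(1+\gamma)}$.

Summing over the $n$ consecutive triples which fill $[\sigma,2\sigma]$, we find

$$\pi(2\sigma)-\pi(\sigma)\ge c\,\sigma\Delta^{-\gamma/(1+\gamma)}\ge c\,\sigma^{1-q\gamma/(3+3\gamma)}\ge c .$$

This contradicts $\pi(2\sigma)\to0$. ∎

In particular, problem (10) with $q=6$ defeats all the families of [1], although it satisfies strict complementarity.

## 7. Proof of Theorem 3.3

On $[0,1]$ let

$$\dot x_1=x_2,\qquad \dot x_2=x_3,\qquad \dot x_3=u,\qquad \dot x_4=0.$$

Write $\beta=x_4^2$ and $s=t+\beta$. The state constraint is

$$y:=-\psi=s^2x_3-7sx_2+17x_1\ge0.\tag{14}$$

The end conditions and the cost, in which $\beta$ stands for $b_4^2$, are

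$$x(0)=(b_1,b_2,b_3,b_4),\qquad x(1)=\big(\beta^6(1+\beta)^4,\ 4\beta^6(1+\beta)^3,\ b_5,\ b_6\big),$$

$$I_0=\beta b_1+\int_0^1(u^2+2y)\,dt.$$

Let $a_0$ be the zero arc. It is an extremal with $\lambda=0$ and $dM=2\,dt$, and $H_{uu}=-2$. Along it $\phi_u=-t^2$, so (R4) fails only at $t=0$.

To verify normality, take $\delta x_1=t^4\cos\log t$ and $\delta x_1=t^4\sin\log t$. These variations have continuous controls and satisfy $\delta\psi\equiv0$. They give $(\delta x_1(1),\delta x_2(1))=(1,4)$ and $(0,1)$ respectively. Variations of $b$ alone supply the other six components of $\Phi'$.

Consider an admissible arc with $\beta>0$, and put $x_1=s^4\eta(\log s)$. Then

$$y=s^4(\eta''+\eta),$$

and the end conditions say that $\eta=\beta^6$ and $\eta'=0$ at $\log(1+\beta)$. Let $\theta=\log(1+1/\beta)$. Variation of constants gives

$$I_0=\beta^{11}\cos\theta+\int_0^1u^2\,dt+\int_0^1\Big[2+\Big(\frac\beta s\Big)^5\sin\log\frac s\beta\Big]\,y\,dt.\tag{15}$$

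The bracket lies between $1$ and $3$.

The arcs with

$$x_1=\beta^6s^4\cos\log\frac{s}{1+\beta}$$

are admissible and have $y\equiv0$ and $u=O(\beta^6)$. They tend to $a_0$, and their cost is $\beta^{11}\cos\theta+O(\beta^{12})$. Letting $\beta\to0$ with $\cos\theta=-1$ shows that $a_0$ is not a weak local minimum.

On the other hand, (15) shows that every admissible arc with $\cos\theta=1$ has positive cost. The corresponding values of $\beta$ accumulate at $0$. Hence $\beta=0$ throughout any connected set of admissible arcs which contains $a_0$ and on which $I_0\le0$.

When $\beta=0$, the inequality $I_0\le0$ forces $u=0$ and $y=0$. Then $x_1$ is a polynomial annihilated by the operator in (14). That operator multiplies $t^i$ by $(i-4)^2+1\ne0$, so $x_1=0$ and the arc is $a_0$. This proves the first assertion.

For the second, adjoin a state $x_5$ with free ends and $\dot x_5=u_2$. Replace (14) by

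$$x_5\ge0,\qquad y+x_5\ge0,$$

and add $u_2^2+4x_5$ to the integrand. The zero arc is a normal extremal with $dM_1=dM_2=2\,dt$, and (R3) holds. The rows of $\phi_u$ are $-(0,1)$ and $-(t^2,1)$, so the assertions about the rank and the control direction hold.

If $J\in[1,3]$ denotes the bracket in (15), then

$$Jy+4x_5=J(y+x_5)+(4-J)x_5\ge(y+x_5)+x_5 .$$

The preceding argument therefore applies again, with $x_5=0$ on the arcs of negative cost. ∎

## 8. The Auxiliary Theorem on Junctions

We now prove Theorem 3.4. Constants depend only on the system, $\mathcal K$ and $T$. Put $y=h(w)$ and $F=Z_0^2h$. Then $\dot y=Z_0h(w)$ is Lipschitz, and

$$\ddot y=F(w)-A(w)\ell .$$

Almost everywhere on $\{y^\alpha=0\}$ we have $\dot y^\alpha=\ddot y^\alpha=0$. Consequently, almost everywhere,

$$\ell\cdot y=\ell\cdot\dot y=\ell\cdot\ddot y=0,\qquad |\ell|\le C|F(w)|.\tag{16}$$

The last bound follows from $\ell\cdot A\ell=\ell\cdot F$.

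*Step 1. Induction.* The theorem is trivial for $m=0$. Assume it for $m-1$. Call an open interval *reducible* if, for some $\alpha$, either $\ell^\alpha=0$ almost everywhere on it or $y^\alpha\equiv0$ on it.

In the first case we simply omit the index $\alpha$. In the second case we solve $\ddot y^\alpha=0$ for $\ell^\alpha$. Then $w$ satisfies (4) with the $m-1$ remaining constraints and the fields

$$Z_0-\frac{F^\alpha}{A^{\alpha\alpha}}Z_\alpha,\qquad Z_\beta-\frac{A^{\alpha\beta}}{A^{\alpha\alpha}}Z_\alpha\quad(\beta\ne\alpha).$$

The new matrix is a Schur complement of $A$, so it is symmetric and positive definite. Hence *the number of junctions in a reducible interval is uniformly bounded.*

Suppose that the theorem fails for $m$, and take a sequence of curves whose numbers of junctions tend to infinity or are infinite. We shall find reducible intervals containing arbitrarily many junctions. We suppress the index of the sequence and pass to subsequences freely.

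*Step 2. Junctions at many scales.* Start with a set $E_0$ of $2\cdot3^j$ junctions. Given $E_i$, divide its convex hull into three equal parts, and let $E_{i+1}$ consist of the points in a part which contains at least a third of them. Translate time so that $0\in E_j$.

Let $r_i$ be the largest distance from $0$ to a point of $E_i$. It lies between half the diameter of $E_i$ and that diameter. Hence $0<r_{i+1}\le\frac23r_i$.

At least half of the junctions realizing these distances lie on one side of $0$. Time reversal replaces every $Z_\beta$, including $Z_0$, by its negative and preserves the hypotheses. So we may assume that this side is $t>0$. Discarding a bounded number of them, we may also assume that they lie in $(0,r_*]$, for a fixed small $r_*\le1$.

Call these junctions *marked*. Their number tends to infinity. In the variable $\tau=\log t$, any two are at least $\log\frac32$ apart. From now on $t$ ranges from $0$ to the last marked junction.

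*Step 3. A uniform expansion.* The ring of analytic germs at a point is Noetherian. So near each point of $\mathcal K$ there is a relation

$$Z_0^{d+1}F=\sum_{k\le d}B_kZ_0^kF$$

with analytic matrices $B_k$. Applying $Z_0$ gives such a relation for every larger $d$ on the same neighborhood. By compactness, for a single $d$ we have

$$|Z_0^{d+1}F|\le C\sum_{k\le d}|Z_0^kF|$$

on a neighborhood of $\mathcal K$.

Let $w^0$ be the integral curve of $Z_0$ with $w^0(0)=w(0)$. Put

$$f_k=\frac{Z_0^kF(w(0))}{k!},\qquad \omega(t)=\max_{0\le k\le d}|f_k|t^k .$$

By Gronwall's inequality, the derivative of order $d+1$ of $F(w^0(t))$ is at most $C\max|f_k|$ in norm. Taylor's formula then gives

$$F(w^0(t))=\sum_{k=0}^df_kt^k+O(t\omega(t)).$$

By (16),

$$|w-w^0|(t)\le C\int_0^t\big(\omega+|w-w^0|\big)\,ds,$$

and hence $|w-w^0|\le Ct\omega$. Also $A(w(t))=A_0+O(t)$, where $A_0=A(w(0))$. With $f_{-2}=y(0)$ and $f_{-1}=\dot y(0)$, we obtain

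$$\ddot y=\sum_{k=0}^df_kt^k-A_0\ell+O(t\omega),\qquad |\ell|\le C\omega,\tag{17a}$$

$$\dot y=f_{-1}+O(t\omega),\qquad y=f_{-2}+f_{-1}t+O(t^2\omega).\tag{17b}$$

*Step 4. One dominant term.* If all of $f_{-2},\dots,f_d$ vanish, then $y\equiv0$ and the whole interval is reducible. Otherwise the interval splits into at most $d+3$ parts, on each of which one of the monomials $|f_k|t^k$, $-2\le k\le d$, is largest.

One such part, $J=(\tau_-,\tau_+)$ in the variable $\tau$, contains a number of marked junctions tending to infinity. We may take its index $k$ to be fixed, and we allow $\tau_-=-\infty$. On $J$, the ratio of any other monomial to $|f_k|t^k$ is at most

$$\varepsilon(\tau)=e^{\tau_--\tau}+e^{\tau-\tau_+}.$$

The same bound holds for $t$ itself, since $\tau_+\le0$.

Suppose $k<0$. By (17b),

$$y=t^{k+2}\big(f_k+O(\varepsilon|f_k|)\big).$$

So one fixed component of $y$ is nonzero on $J$, except within a bounded $\tau$-distance of its ends. The remaining interval is reducible and contains all but boundedly many of the marked junctions of $J$. This contradicts Step 1.

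Hence $k\ge0$. On $J$ put

$$Y=\frac{y}{|f_k|t^{k+2}},\qquad \Lambda=\frac{\ell}{|f_k|t^k},\qquad P=\frac{f_k}{|f_k|},\qquad \varkappa=(k+1)(k+2),$$

and let primes denote $d/d\tau$. By (17), the functions $Y,Y',Y'',\Lambda$ are uniformly bounded, and

$$Y''+(2k+3)Y'+\varkappa Y=P-A_0\Lambda+O(\varepsilon).\tag{18}$$

By (16), $\Lambda\cdot Y'=\Lambda\cdot Y''=0$ almost everywhere.

*Step 5. An energy estimate.* Let $\langle\xi,\eta\rangle=\xi\cdot A_0^{-1}\eta$, and define

$$W=\tfrac12\langle Y',Y'\rangle+\tfrac\varkappa2\langle Y,Y\rangle-\langle P,Y\rangle .$$

This function is uniformly bounded. By (18) and the symmetry of $A_0$,

$$W'=-(2k+3)\langle Y',Y'\rangle+O(\varepsilon).$$

Since $\int_J\varepsilon\,d\tau\le2$, it follows that $\int_J|Y'|^2d\tau\le C$.

Divide $J$ into $n$ consecutive intervals, each containing at least $n$ marked junctions, where $n\to\infty$. One of them, $J'$, is neither the first nor the last and satisfies

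$$\int_{J'}|Y'|^2\,d\tau\le \frac{C}{n-2}.$$

Its length tends to infinity, and $\varepsilon\to0$ uniformly on it. Because $Y''$ is bounded, $Y'\to0$ uniformly on $J'$ as well. We may assume that $P\to P_*$ and $A_0\to A_*$, where $|P_*|=1$ and $A_*$ is positive definite.

Let $Y_*$ be any limit of values of $Y$ taken at points of $J'$. Average (18) over unit subintervals of $J'$ containing those points. This shows that

$$\Lambda_*:=A_*^{-1}(P_*-\varkappa Y_*)\ge0,\qquad \Lambda_*^\alpha=0\ \text{ whenever }Y_*^\alpha>0.\tag{19}$$

Since $A_*^{-1}$ is positive definite, (19) determines $Y_*$ once its support is given. So there are only finitely many possible limits. As $J'$ is connected, along a subsequence $Y$ converges uniformly on $J'$ to a single one of them, which we again call $Y_*$.

*Step 6. Conclusion.* If $Y_*\ne0$, then some $y^\alpha$ is eventually positive throughout $J'$. So $J'$ is reducible, which contradicts Step 1.

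If $Y_*=0$, then $\Lambda_*=A_*^{-1}P_*$ is nonnegative and nonzero. Equation (18) becomes

$$Y''=A_*(\Lambda_*-\Lambda)+o(1)$$

uniformly, almost everywhere on $J'$. Put $\eta=\Lambda_*\cdot Y\ge0$. Multiplying by $\Lambda_*-\Lambda$ and using $\Lambda\cdot Y''=0$, we get

$$\eta''=(\Lambda_*-\Lambda)\cdot A_*(\Lambda_*-\Lambda)+o(1).$$

Where $\eta>0$, there is an index $\alpha$ with $\Lambda_*^\alpha>0$ and $Y^\alpha>0$, and so with $\Lambda^\alpha=0$. Thus eventually $\eta''\ge c_*$ almost everywhere on $\{\eta>0\}$, with $c_*>0$ fixed along the subsequence.

By convexity, no component of $\{\eta>0\}$ can have both end points inside $J'$. Since $\eta'\to0$ uniformly, the components adjoining the ends of $J'$ have lengths tending to zero. Remove them. On the remaining interval $\eta\equiv0$, so $y^\alpha\equiv0$ for every $\alpha$ with $\Lambda_*^\alpha>0$. This interval is reducible and contains at least $n-2$ marked junctions, which again contradicts Step 1.

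This proves Theorem 3.4 and completes the proof of Theorem 3.1. ∎
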